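# A Midpoint Route from Coset Cardinality Spectrum to Hamming Distance Spectrum for Overlapped Arithmetic Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a length-$n$, rate-$r$ overlapped arithmetic code on a uniform binary source, Fang's *fast approximation* expresses the Hamming Distance Spectrum (HDS) through one value of the Coset Cardinality Spectrum (CCS) $f$. It reads $\psi(d;n)\approx\binom nd2^{\alpha-nr-1}f(1/2)$ for $d\approx n$, where $\alpha={\bf 1}_{d=n}$. We give a short proof by looking at the midpoint of two codewords. We assume that $0<r<1$, that $n-d$ is fixed, and that the density $f$ exists and is continuous at $1/2$. The formula then holds as a limit for $d=n$ and integer $nr$. For $d<n$ it holds under an explicit equidistribution condition, which replaces the one in the original derivation. This condition cannot be weakened: at rational rates with $f(1/2)>0$, it is equivalent to the formula for $d=n-2$.

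## I. Introduction

By the theorem of Slepian and Wolf [1], a source can be compressed to its conditional entropy even when the side information reaches only the decoder. A code for this task splits the source space into cosets and transmits a coset index. Overlapped arithmetic codes [2] form their cosets by letting the symbol intervals of an arithmetic encoder overlap.

### A. Two Spectra of Overlapped Arithmetic Codes

The CCS $f$ records the sizes of the cosets. The HDS $\psi(d;n)$ is the mean number of words at distance $d$ from a given word inside its coset. The main theorem of Fang [3, Theorem VII.3] connects them:

$$\psi(d;n)\approx\binom nd\,2^{\alpha-nr-1}f(1/2),\qquad \alpha={\bf 1}_{d=n},\quad d\approx n.\tag{1}$$

Here $d\approx n$ means that $n-d$ stays finite as $n\to\infty$ [3, Corollary VII.3]. The formula is also treated in the monograph [4, Sect. 4.6]. We know of no other derivation.

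The function $f$ is the density of a Bernoulli convolution, and the closest work on that side is Kempton's. He studied the operator $P$ of Sect. IV in [5]. In [6, Sect. 5] he proved a local limit theorem for almost every base in $(1,\sqrt2)$ and almost every point. For (1), both the base and the point are prescribed.

### B. Motivations of This Paper

The route to (1) in [3] passes through coexisting intervals, a soft approximation, a hard approximation, and the limit laws of a normalized shift function. Two of its steps are heuristic.

- A limit density is used to count the values of a discrete variable in a window of width $2^{1-nr}$ [3, Lemma VII.1]. Weak convergence does not justify this.
- For $d<n$, the factor $1/2$ rests on Wilms' condition for $(2^r,2^{2r},\dots)$ [3, Theorem VI.1]. That condition is defined for non-degenerate i.i.d. random variables, so it has no literal meaning for this deterministic sequence.

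### C. Contributions of This Paper

We read (1) as the limit

$$\frac{2^{nr}\,\psi(d;n)}{\binom nd}\longrightarrow 2^{\alpha-1}f(1/2)\qquad(n\to\infty,\ n-d\text{ fixed}).\tag{2}$$

We assume $0<r<1$ and that $f$ exists and is continuous at $1/2$. Some regularity of this kind is implicit in using the value $f(1/2)$.

- One observation about midpoints replaces the whole route above and treats $d=n$ and $d<n$ together (Sect. III). If the counting step of [3] is granted, nothing else is needed.
- We also prove that counting step (Sect. IV).
- We obtain (2) for $d=n$ with $nr\in\mathbb Z$, and for $d<n$ under Condition (E) of Sect. II. At rational rates with $f(1/2)>0$, any hypothesis that yields (2) for all fixed $n-d$ must imply (E), so (E) is the weakest possible substitute for Wilms' condition (Sect. V).

The midpoint observation extends Fang's treatment of $d=n$ [3, Lemma VI.4]. Iterating $P$ is the cascade algorithm for two-scale equations [7]. Dividing by a Fourier transform after cutting out its zeros is a classical device from Wiener's Tauberian theory [8]. For integer $nr$, the setting of [3], the proof uses only textbook analysis. Irrational rates need two further classical theorems, stated in Lemma IV.1.

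Sect. II fixes the notation, Sects. III and IV prove the lemmas, Sect. V gives the theorem, and Sect. VI concludes.

## II. Overview on CCS and HDS

Fix $0<r<1$ and put

$$\beta\triangleq2^r,\qquad N\triangleq\beta^n,\qquad a_i\triangleq(\beta-1)\beta^{i-1}\quad(i\in\mathbb Z).$$

The encoder assigns $x\in\{0,1\}^n$ to the coset with index $\lceil\ell(x)\rceil$, where $\ell(x)\triangleq\sum_{i=1}^na_ix_i$. Note that $\sum_{i=1}^na_i=N-1$.

**Definition II.1 (HDS).** The number $2^n\psi(d;n)$ counts the ordered pairs $(x,y)$ at Hamming distance $d$ with $\lceil\ell(x)\rceil=\lceil\ell(y)\rceil$.

Let $\varepsilon_i$, $i\in\mathbb Z$, be independent and uniform on $\{\pm1/2\}$, and set

$$Z_n\triangleq\sum_{i\le n}\varepsilon_ia_i,\qquad T_n\triangleq Z_n-Z_0=\sum_{i=1}^n\varepsilon_ia_i.$$

Both $|Z_n|$ and $|T_n|$ are at most $\beta^n/2$, and $Z_n$ has the law of $\beta^nZ_0$.

**Definition II.2 (Asymptotic CCS).** The asymptotic CCS $f$ is the density of $Z_0+1/2$, when it exists. This variable has the law of $(\beta-1)\sum_{i\ge1}X_i\beta^{-i}$ for fair bits $X_i$. We write $g(x)\triangleq f(x+1/2)$ for the density of $Z_0$.

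**Definition II.3 (Condition (E)).** Let $c_h(n)\triangleq\frac1n\sum_{i=1}^n\cos(\pi ha_i)$. Condition (E) says that $c_h(n)\to0$ for every odd $h\ge1$.

By Weyl's criterion, (E) holds if $(a_i/2)_{i\ge1}$ is uniformly distributed modulo 1.

Below, $\langle t\rangle$ is the distance from $t$ to the nearest integer, $C_c$ is the space of compactly supported continuous real functions, and $\hat\phi(\xi)\triangleq\int\phi(t)e^{-\mathrm i\xi t}dt$.

## III. Midpoint of a Codeword Pair

Let $k\triangleq n-d$. Let $S$ be a uniformly random $k$-subset of $\{1,\dots,n\}$, independent of the signs. Define

$$A\triangleq\sum_{i\in S}\varepsilon_ia_i,\qquad B\triangleq T_n-A,\qquad M\triangleq\frac{N-1}2+A.$$

Given $S$, the variables $M$ and $B$ are independent.

**Lemma III.1 (Midpoint Criterion).**

$$\Pr\{|B|<\langle M\rangle\}\ \le\ \frac{\psi(d;n)}{\binom nd}\ \le\ \Pr\{|B|\le\langle M\rangle\}.$$

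*Proof.* Put $x_i=\varepsilon_i+1/2$, and obtain $y$ by flipping the bits outside $S$. Then $(x,y)$ is uniform among the $2^n\binom nd$ pairs at distance $d$, and

$$\ell(x)=M+B,\qquad \ell(y)=M-B.$$

If $|B|<\langle M\rangle$, the closed interval between these two numbers contains no integer, so their ceilings agree. If $|B|>\langle M\rangle$, an integer lies strictly between them, so their ceilings differ. ∎

**Lemma III.2 (Mean Window Length).** With the convention $c_h(n)^0=1$,

$$\mathbb E[2\langle M\rangle]=\frac12+\frac4{\pi^2}\sum_{h\ge1\text{ odd}}\frac{\cos(\pi hN)\,c_h(n)^k}{h^2}+O(k^2/n).$$

*Proof.* The Fourier series of the triangular wave is

$$2\langle t\rangle=\frac12-\frac4{\pi^2}\sum_{h\ge1\text{ odd}}\frac{\cos(2\pi ht)}{h^2}.$$

For odd $h$, independence of the signs gives

$$\mathbb E[\cos(2\pi hM)\mid S]=-\cos(\pi hN)\prod_{i\in S}\cos(\pi ha_i).$$

If the $k$ indices were drawn with replacement, the product would have mean $c_h(n)^k$. A repeated index has probability at most $\binom k2/n$, so the true mean differs from this by at most $k^2/n$. ∎

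These lemmas explain (1). The half-difference $B$ has to land in a window of length $2\langle M\rangle$, where its density should be $f(1/2)/N$. For $d=n$ and $nr\in\mathbb Z$, the midpoint is a half-integer and the length is $1$. For $d<n$, under (E), the mean length tends to $1/2$.

## IV. Local Distribution of the Half-Difference

This section shows that $B$ does have density $f(1/2)/N$ at unit scale.

### A. The Case $d=n$

Define two positive operators on functions by

$$P\phi(x)\triangleq\beta\,\mathbb E\,\phi(\beta x-\varepsilon_1a_1),\qquad Q\phi(x)\triangleq\beta\,\phi(\beta x).$$

Both preserve integrals. By induction, $P^n\phi(x)=\beta^n\,\mathbb E\,\phi(\beta^nx-T_n)$.

**Lemma IV.1 (Vanishing Cosine Product).** Suppose that $f$ exists. For every real $\xi\ne0$,

$$\Pi_j(\xi)\triangleq|\mathbb E\,e^{-\mathrm i\xi T_j}|=\prod_{i=1}^j|\cos(\xi a_i/2)|\longrightarrow0\qquad(j\to\infty).$$

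*Proof.* Otherwise $\sum_{i\ge1}\langle t\beta^i\rangle^2<\infty$, where $t=\xi(\beta-1)/(2\pi\beta)\neq0$.

If $r$ is rational, some power $b=\beta^q$ is an integer, and $\langle by\rangle=b\langle y\rangle$ whenever $\langle y\rangle\le1/(2b)$. Since $\langle t\beta^i\rangle\to0$, this forces $t\beta^i\in\mathbb Z$ for all large $i$. Hence $\beta$ is rational, which is false for $2^r$ with $r\in\mathbb Q\cap(0,1)$.

For irrational $r$ we quote two theorems. Pisot [9] proved that convergence of the above series, for some $t\ne0$ and $\beta>1$, makes $\beta$ a Pisot number. Erdős [10] proved that $Z_0$ has no density when $\beta\in(1,2)$ is a Pisot number. ∎

**Lemma IV.2 (Convergence of the Cascade).** Let $g$ be bounded and $\phi\in C_c$. The functions $P^n\phi$ are uniformly bounded. If $x_n\to x$ and $g$ is continuous at $x$, then $P^n\phi(x_n)\to g(x)\int\phi$.

*Proof.* The conclusion is immediate for a convolution with $g$. We write $\phi$ as such a convolution plus terms that are killed by Lemma IV.1.

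*Step 1: an upper bound.* Let $w(t)=1/(1+t^2)$, so that $w(t)\le2w(t+s)$ for $|s|\le1/2$. Take $0\le j\le n$, $R\ge\beta^j$ and $y\in\mathbb R$, and put $V=y-(Z_n-Z_j)$. We have $|Z_j|\le R/2$, and the density of $Z_n$ is at most $\|g\|_\infty/\beta^n$. Hence

$$\frac{\beta^n}R\,\mathbb E\,w\Big(\frac VR\Big)\le\frac{2\beta^n}R\,\mathbb E\,w\Big(\frac{y-Z_n}R\Big)\le2\pi\|g\|_\infty.\tag{3}$$

The case $j=0$, $R=1$ gives $\|P^n\phi\|_\infty\le2\pi\|g\|_\infty\sup(|\phi|/w)$, which proves the first claim.

Schwartz functions with compactly supported Fourier transform approximate every member of $C_c$ in the norm $\sup(|\phi|/w)$. It therefore suffices to prove the second claim for such functions $\phi$.

*Step 2: a single frequency.* Fix a Schwartz function $K$ such that $\hat K$ has compact support and equals $1$ near $0$. Let

$$K_{\xi,R}(t)\triangleq R^{-1}e^{\mathrm i\xi t}K(t/R),$$

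whose Fourier transform is $\hat K(R(\cdot-\xi))$. With $j,R,V$ as above, $y-T_n=V-T_j$, and $V$ is independent of $T_j$. Since $|K|$ and $|K'|$ are $O(w)$,

$$K_{\xi,R}(V-T_j)=e^{-\mathrm i\xi T_j}K_{\xi,R}(V)+O\big(\beta^jR^{-2}w(V/R)\big).$$

Take expectations and apply (3). With $C$ depending only on $K$ and $\|g\|_\infty$, we get

$$\|P^nK_{\xi,R}\|_\infty\le C\big(\Pi_j(\xi)+\beta^j/R\big).\tag{4}$$

*Step 3: division.* The transform $\hat g$ is entire and $\hat g(0)=1$. Its zeros in the support of $\hat\phi$ thus form a finite set $\Xi$ with $0\notin\Xi$. For large $R$, the supports of the $\hat K_{\xi,R}$, $\xi\in\Xi$, are disjoint and avoid $0$. Then $\hat\phi\cdot(1-\sum_{\xi\in\Xi}\hat K_{\xi,R})$ vanishes near every real zero of $\hat g$. Dividing it by $\hat g$ gives the transform of a Schwartz function $\chi$, and

$$\phi=g*\chi+\sum_{\xi\in\Xi}\phi*K_{\xi,R},\qquad\int\chi=\int\phi.$$

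For the first term, dominated convergence gives

$$P^n(g*\chi)(x_n)=\beta^n\,\mathbb E\,\chi(\beta^nx_n-Z_n)=\int g(x_n-\beta^{-n}t)\chi(t)\,dt\longrightarrow g(x)\int\phi.$$

For the others, $\|P^n(\phi*K_{\xi,R})\|_\infty\le\|\phi\|_1\|P^nK_{\xi,R}\|_\infty$. By (4),

$$\limsup_{n\to\infty}\Big|P^n\phi(x_n)-g(x)\int\phi\Big|\le C\|\phi\|_1\sum_{\xi\in\Xi}\big(\Pi_j(\xi)+\beta^j/R\big).$$

Let $R\to\infty$, then let $j\to\infty$ and use Lemma IV.1. ∎

### B. Removing $k$ Digits

The next lemma is trivial if $f$ is continuous everywhere. It serves only to reduce the hypothesis to one point.

**Lemma IV.3 (Regularity from One Point).** Let $g$ be continuous at $0$. Then $Z_0$ has a bounded density that is continuous at $0$ with the same value. If $g(0)>0$, this density can also be taken continuous almost everywhere.

*Proof.* See the Appendix. ∎

From now on $g$ denotes that density. The set $S$ cuts $\{1,\dots,n\}$ into runs of lengths $m_0,\dots,m_k\ge0$, listed from left to right.

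**Lemma IV.4 (Local Flatness).** Let $g$ be continuous at $0$ and fix $k$. Then $N\Pr\{|B|\le1/2\mid S\}\le2^{k+1}\|g\|_\infty$ for every $S$. Moreover, as $\min_jm_j\to\infty$,

$$N\Pr\{|B|\le\rho\mid S\}=2\rho\,g(0)+o(1)$$

uniformly in $\rho\in[0,1/2]$. The same holds with $|B|<\rho$.

*Proof.* Fix $S$ and a value $a$ of $A$. This value has probability at least $2^{-k}$, and $|a|\le N\beta^{-m_k}/2$. The events $A=a$ and $|B|\le1/2$ are independent, and together they imply $|Z_n-a|\le1$. Hence

$$N\Pr\{|B|\le1/2\mid S\}\le2^{k+1}\sup_{|x|\le2\beta^{-m_k}}g(x).$$

This gives the first claim, and the second if $g(0)=0$. Assume now that $g(0)>0$.

By compactness, it is enough to consider sequences with $\min_jm_j\to\infty$ and $\rho_n\to\rho$. Let $u_n$ be the indicator of the open or closed interval with endpoints $\pm\rho_n$. Each digit outside $S$ contributes a factor $P$, and each digit in $S$ a factor $Q$. The quantity to be evaluated is therefore

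$$N\,\mathbb E[u_n(-B)\mid S]=\big(P^{m_k}Q\cdots P^{m_1}QP^{m_0}u_n\big)(0).\tag{5}$$

Say that a sequence $v_n$ is *squeezed to $I$* if, for each $\delta>0$, there are $\phi^\pm\in C_c$ with $|\int\phi^\pm-I|<\delta$ and $\phi^-\le v_n\le\phi^+$ for all large $n$. The sequence $u_n$ is squeezed to $2\rho$, and $Q$ preserves this property.

We check that $P^m$, with $m\to\infty$, preserves it too. By positivity, it suffices to show that $P^m\phi$ is squeezed to $\int\phi$ for $\phi\in C_c$. These functions are uniformly bounded and vanish outside one compact interval $J$. Their upper envelope

$$v^*(x)=\limsup_{m\to\infty,\ y\to x}P^m\phi(y)$$

is upper semicontinuous, and by Lemma IV.2 it equals $g\int\phi$ almost everywhere. Choose $\phi^+\in C_c$ that exceeds $v^*$ on $J$, is nonnegative off $J$, and has $\int\phi^+<\int\phi+\delta$. By compactness of $J$, we have $P^m\phi\le\phi^+$ for large $m$. The same argument for $-\phi$ gives $\phi^-$.

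So the functions to which $P^{m_k}$ is applied in (5) are squeezed to $2\rho$. Thus (5) eventually lies between the two numbers $P^{m_k}\phi^\pm(0)$, which tend to $g(0)\int\phi^\pm$ by Lemma IV.2. Let $\delta\to0$. ∎

## V. Fast Approximation of HDS for $d\approx n$

### A. The Main Theorem

**Theorem V.1 (Fast Approximation of HDS).** Let $0<r<1$, and suppose that $f$ exists and is continuous at $1/2$. Fix $k\ge0$ and let $d=n-k$. As $n\to\infty$,

$$\frac{2^{nr}\psi(d;n)}{\binom nd}=f(1/2)\left(\frac12+\frac4{\pi^2}\sum_{h\ge1\text{ odd}}\frac{\cos(\pi h2^{nr})\,c_h(n)^k}{h^2}\right)+o(1).\tag{6}$$

In particular:

1. For $k=0$, the limit (2) holds along the lengths with $nr\in\mathbb Z$.
2. Under (E), the limit (2) holds for every fixed $k\ge1$.
3. Conversely, let $r$ be rational and $f(1/2)>0$. If (2) holds for $k=2$ along the lengths with $nr\in\mathbb Z$, then (E) holds.

*Proof.* With probability $1-O(n^{-1/2})$, all runs $m_j$ are at least $\sqrt n$. Condition on $S$ and $M$, and apply Lemma IV.4 with $\rho=\langle M\rangle$ to both bounds in Lemma III.1. The exceptional sets $S$ contribute $o(1)$ by the first claim of Lemma IV.4. Therefore

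$$\frac{N\psi(d;n)}{\binom nd}=f(1/2)\,\mathbb E[2\langle M\rangle]+o(1),\tag{7}$$

and Lemma III.2 gives (6).

If $nr\in\mathbb Z$, then $N$ is even and $\cos(\pi hN)=1$. For $k=0$ the series equals $\pi^2/8$, which proves part 1. For $k\ge1$, the series tends to $0$ under (E) by dominated convergence, which proves part 2.

For $k=2$ and $nr\in\mathbb Z$, every term is nonnegative. So (2) forces $c_h(n)\to0$ along these lengths. They form an arithmetic progression, and $c_h(n+1)-c_h(n)=O(1/n)$, which proves part 3. ∎

### B. Discussion on the Hypotheses

Nothing in this subsection is used in the proof.

**Remark (Continuity).** For $r=1/q$ with integer $q\ge2$, grouping the digits modulo $q$ shows that $f$ is a convolution of $q$ uniform densities. It is therefore continuous, and part 1 is unconditional at these rates.

The same is true for every rational $r<1/2$, given the recent preprint [11]. Its Theorem B yields an $L^2$ density at the base $\beta^2$, and separating even and odd digits makes $f$ a convolution of two $L^2$ functions. For rational $r>1/2$, we do not know whether the continuity hypothesis holds.

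**Remark (Typical Rates).** For almost every $r<1/2$, the density $f$ is continuous [12]. For almost every $r$, Koksma's theorem [13, Ch. 1, Theorem 4.3] shows that $(a_i/2)$ is uniformly distributed modulo 1. Part 2 is thus unconditional for almost every $r\in(0,1/2)$. We do not verify (E) at any individual rational rate, and the following example shows the obstacle.

**Example ($r=1/2$, $d=n-1$).** Here $f(1/2)=1/(2-\sqrt2)>0$. For even $n$,

$$\mathbb E[2\langle M\rangle]=1-\frac2n\sum_{i=1}^n\langle a_i/2\rangle.$$

For $j\ge0$, both $\langle a_{2j+3}/2\rangle$ and $\langle a_{2j+4}/2\rangle$ equal $\langle2^j\sqrt2\rangle$. By (7), the limit (2) is therefore equivalent to

$$\frac1m\sum_{j=0}^{m-1}\langle2^j\sqrt2\rangle\longrightarrow\frac14.$$

This would follow from the normality of $\sqrt2$ in base 2. It would in turn imply that the digit 1 has positive lower density in the binary expansion of $\sqrt2$. As far as we know, both questions are open. Formula (6) holds at this rate regardless.

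## VI. Conclusion

The fast approximation is the product of two factors: the local density $f(1/2)2^{-nr}$ of the half-difference of two codewords, and the mean length of a window determined by their midpoint. For $0<r<1$, fixed $n-d$, and $f$ continuous at $1/2$, this gives (6). Fang's formula follows for $d=n$ with integer $nr$, and for $d<n$ under (E). Error rates and the regime $n-d\to\infty$ are not addressed here.

## Appendix: Proof of Lemma IV.3

Take $g=0$ outside $[-1/2,1/2]$. Since $P^ng$ is a density of $\beta^{-n}Z_n$, we have $P^ng=g$ almost everywhere.

*Boundedness.* Choose $\varepsilon_n,\dots,\varepsilon_1$ in turn, each opposing the sum so far. As $\beta<2$, this keeps $|Z_n-Z_j|\le\beta^j/2$ at every stage. So $T_n$ takes a value $t$ with $|t|\le1/2$. Retaining only this term of $P^ng$ gives

$$g(y)\le(2/\beta)^n\,g\big(\beta^{-n}(y+t)\big)\qquad\text{for almost every }|y|\le1/2.$$

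Fix $n$ so large that $g$ is bounded on $[-\beta^{-n},\beta^{-n}]$. Then $g$ is essentially bounded, and truncating it at its essential supremum proves the first claim.

*Continuity almost everywhere.* Let $g(0)>0$. Define $g^+(x)$ and $g^-(x)$ as the limits, as $\delta\downarrow0$, of the essential supremum and infimum of $g$ on $(x-\delta,x+\delta)$. These functions are bounded, compactly supported, and respectively upper and lower semicontinuous. Both are continuous at $0$ with value $g(0)$.

From $Pg=g$ we get $g^+\le Pg^+$ and $g^-\ge Pg^-$. Since $P$ preserves integrals, both are equalities almost everywhere. Any integrable $u$ with $Pu=u$ satisfies

$$\hat u(\xi)=\hat u(\beta^{-n}\xi)\,\mathbb E\,e^{-\mathrm i\xi\beta^{-n}T_n}\longrightarrow\hat u(0)\hat g(\xi),$$

so it is a multiple of $g$. Comparing values near $0$ now gives $g^+=g^-=g$ almost everywhere. Thus $g^+$ is a density of $Z_0$, and it is continuous wherever $g^+=g^-$. ∎
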